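# Anytime Mixed Optimization for Smooth Convex Functions: When to Call the Full Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of smooth convex losses can be minimized over a bounded domain at the rate $O(1/T)$ if $T$ sampled losses are supplemented by $O(\ln T)$ full gradients. When $T$ is given, $O(\ln\ln T)$ full gradients are known to achieve nearly the same final error. In this work, we ask how many full gradients are needed to keep the expected error at $O(1/t)$ at *every* time $t\le T$. The answer depends on how the calls are timed. If their timing does not depend on the data, $\Theta(\ln T)$ calls are necessary and sufficient. We give an algorithm that uses the samples to decide when to call, and that makes at most $(2+o(1))\ln T/\ln\ln T$ calls in expectation. We also prove that this is optimal, including the constant $2$. More generally, for an error of $C\beta D^2/t$, where $\beta$ is the smoothness, $D$ is the diameter and $C\ge1000$, the optimal expected number of calls is $(1+o(1))\ln T/\ln(C\sqrt{\ln T})+O(1)$. The lower bounds are worst case over the number of losses, and hold on a Euclidean ball of dimension polylogarithmic in $T$.

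## 1 Introduction

Training a model by empirical risk minimization amounts to solving

$$\min_{w\in\mathcal W}\ \mathcal G(w):=\frac1n\sum_{i=1}^n g_i(w), \tag{1}$$

where $\mathcal W$ is a bounded convex domain and $g_i$ is the loss on the $i$th example. We consider losses that are smooth and convex, but not necessarily strongly convex. Gradient descent reads all $n$ examples at each step. Stochastic gradient descent reads only one, but its error after $T$ steps is of order $1/\sqrt T$ in the worst case [10].

Mahdavi, Zhang and Jin [8] proposed *mixed optimization*, in which the algorithm can use two oracles:

- a stochastic oracle $\mathcal O_s$, which draws one of the losses at random, and
- a full gradient oracle $\mathcal O_f$, which evaluates $\nabla\mathcal G$ at a point chosen by the algorithm.

Their MixedGrad algorithm calls $\mathcal O_f$ at geometrically spaced times, and attains an $O(1/T)$ error with $O(\ln T)$ such calls. The later VRADA algorithm [14] attains an $O(\ln\ln T/T)$ error with only $O(\ln\ln T)$ calls, which suggests that the geometric schedule is wasteful.

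The geometric schedule, however, provides something more. It supports an $O(1/t)$ error throughout the run, so that the user may stop whenever they wish [1]. This leads to the question that we study:

> *How many calls to $\mathcal O_f$ does it take to maintain an $O(1/t)$ error at all times $t\le T$, and does it help to let the samples decide when to make them?*

We answer both parts. Among schedules that ignore the data, the $\ln T$ calls of the geometric schedule are optimal in order. Letting the samples decide does help, and it brings the expected number of calls down to $(2+o(1))\ln T/\ln\ln T$. No algorithm can do better in the worst case, even if it knows $T$. Table 1 summarizes these results.

| Result | Error | Timing of calls | Calls to $\mathcal O_f$ |
|---|---|---|---|
| MixedGrad [8] | $O(1/T)$ at the end, up to a confidence factor | geometric | $O(\ln T)$ |
| SVRG++ [1] | $O(1/t)$ for all $t$ | geometric | $O(\ln T)$ |
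| VRADA [14] | $O(\ln\ln T/T)$ at a given $T$ | tuned to $T$ | $O(\ln\ln T)$ |
| Theorem 3 | $O(1/t)$ for all $t\le T$ | best data-independent rule | $\Theta(\ln T)$ |
| Theorems 1 and 2 | $O(1/t)$ for all $t\le T$ | best rule | $(2+o(1))\dfrac{\ln T}{\ln\ln T}$ |

*Table 1: Calls to the full gradient oracle during the first $T$ calls to the stochastic oracle. The last two rows concern expected errors and expected numbers of calls, in the worst case over $n$ and the dimension.*

The dependence on the constant in the error explains the gain. For an error proportional to $C/t$ with $C$ large, the best data-independent rule needs about $\ln T/\ln C$ calls, and the best rule needs about $\ln T/\ln(C\sqrt{\ln T})$. Choosing when to call is therefore worth a factor of about $\sqrt{\ln T}$ in accuracy.

**Outline.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the algorithm and states the main results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists some open questions, and the Appendix contains the proofs of the lemmas.

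## 2 Related Work

**Variance reduction.** MixedGrad [8] and SVRG [5] correct each stochastic gradient using a full gradient computed at an anchor point. SVRG++ [1] is the closest predecessor of our algorithm. We borrow its doubling epochs and its idea of telescoping the analysis across epochs, together with the variance bound of [5, 17]. Trade-offs between the two oracles for a single target accuracy are studied in [4, 14].

**Timing the full gradients.** Loopless methods [7] refresh the anchor at random times that are independent of the data. Data-dependent rules appear in SVRG_Auto_Epoch [1], SARAH+ [12] and AdaSVRG [2]. To our knowledge, no such rule was known to use fewer full gradients, in the worst case, than every data-independent rule with the same guarantee.

**Lower bounds.** The bounds of Woodworth and Srebro [16] for finite sums count component queries for one target accuracy. The cost of anytime guarantees has been studied for step size schedules of gradient descent [6, 15], where the resource is different from ours. Our hard instances use several classical devices: a chain of hidden directions [10, 16], pointer chasing [13], and local smoothing of a maximum of affine functions [3]. The new feature is that the links of the chain expire at different times, and each expiry forces a call.

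## 3 Preliminaries

All norms are Euclidean. The domain $\mathcal W\subset\mathbb R^d$ is closed and convex, with diameter at most $D$. An *instance* is a finite list of losses, each convex on $\mathbb R^d$ with a $\beta$-Lipschitz gradient. The algorithm knows $\mathcal W$, $\beta$ and $D$, and it may be randomized. We write $w_*$ for a minimizer of (1), and $\varepsilon(w)=\mathcal G(w)-\mathcal G(w_*)$.

As in [8], $\mathcal O_s$ returns a whole loss function, drawn uniformly with replacement. It does not return the index. *Time* is the number of calls made to $\mathcal O_s$. At each time $t\ge1$, the algorithm may call $\mathcal O_f$ finitely many times, and then reports a solution $\widehat w_t\in\mathcal W$. It may also call $\mathcal O_f$ at time $0$. Let $N(t)$ be the number of calls to $\mathcal O_f$ made before $\widehat w_t$ is reported.

**Definition 1 (Accuracy).** An algorithm is *$C$-accurate up to $T$* if, on every instance,
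$$\mathbb E\,\varepsilon(\widehat w_t)\le \frac{C\beta D^2}{t}\qquad\text{for all }1\le t\le T.$$

**Definition 2 (Oblivious timing).** An algorithm is *oblivious* if the distribution of the sequence $(N(t))_{t\ge1}$ is the same on all instances.

Fixed schedules and loopless schedules are both oblivious. The *points* at which an oblivious algorithm calls $\mathcal O_f$ may depend on the data in any way.

By rescaling, we assume from now on that $\beta=D=1$. For a random loss $g$ and any $w\in\mathcal W$, smoothness and convexity [11, Theorem 2.1.5] and the optimality of $w_*$ give

$$\mathbb E\|\nabla g(w)-\nabla g(w_*)\|^2\le 2\big(\varepsilon(w)-\langle\nabla\mathcal G(w_*),w-w_*\rangle\big)\le2\varepsilon(w). \tag{2}$$

## 4 Mixed Gradient Descent with Tested Anchors

We now describe the algorithm, which we call LazyMixedGrad. It keeps its anchor until the samples show that the anchor has become too inaccurate. It has one parameter $\theta\ge1$ and uses two subroutines.

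The first is $\mathrm{Pass}(z,u,\eta,m)$, a run of variance-reduced gradient descent. It requires an anchor $z\in\mathcal W$ whose full gradient is known. Starting from $w_1=u$, for $i=1,\dots,m$ it draws a loss $g^i$ and sets

$$
\begin{aligned}
f_i(w)&=g^i(w)+\langle\nabla\mathcal G(z)-\nabla g^i(z),w\rangle,\\
h_i(w)&=f_i(w_i)+\langle\nabla f_i(w_i),w-w_i\rangle+\frac{\|w-w_i\|^2}{2\eta},\\
w_{i+1}&=\arg\min_{w\in\mathcal W}h_i(w)=\Pi_{\mathcal W}\big(w_i-\eta\nabla f_i(w_i)\big).
\end{aligned}
$$

Its *average* is $\frac1m\sum_{i=1}^m w_{i+1}$, and its *last iterate* is $w_{m+1}$.

The second is $\mathrm{Test}(z,m)$. It runs $\mathrm{Pass}(z,z,1/(20\theta),m)$ and records the apparent improvement over the anchor,
$$\Gamma=\sum_{i=1}^m\big(f_i(z)-h_i(w_{i+1})\big).$$
It *accepts* $z$ if $\Gamma\le\theta^2$, and *rejects* $z$ otherwise. Neither subroutine calls $\mathcal O_f$. Each sample costs one projection and a constant number of evaluations of the sampled loss and its gradient.

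---

**Algorithm 1: LazyMixedGrad**

Choose any $z_0\in\mathcal W$. Call $\mathcal O_f$ at $z_0$, set $z_1=u_1=\Pi_{\mathcal W}(z_0-\nabla\mathcal G(z_0))$, and call $\mathcal O_f$ at $z_1$. Report $z_1$ until the first epoch ends.

For epochs $j=1,2,\dots$, with $m_j=2^j$ and $\eta_j=1/(20\theta\sqrt j)$:

1. Run $\mathrm{Pass}(z_j,u_j,\eta_j,m_j)$. Let $x_j$ be its average and $u_{j+1}$ its last iterate.
2. Run $\mathrm{Test}(z_j,m_j)$, and let $y_j$ be its average. If $z_j$ is accepted, set $z_{j+1}=z_j$ and go to step 5.
3. Call $\mathcal O_f$ at $x_j$ and run $\mathrm{Test}(x_j,m_j)$. If $x_j$ is accepted, set $z_{j+1}=x_j$ and go to step 5.
4. Set $z_{j+1}=y_j$ and call $\mathcal O_f$ at $y_j$.
5. Discard samples, if necessary, so that the epoch uses exactly $3m_j$. Report $y_j$ from the end of this epoch until the end of the next.

---

The two averages play different roles. The point $y_j$ has an expected error of $O(\theta/m_j)$ in every epoch, so it is safe to report. The point $x_j$ comes from one long run with smaller steps. It may be worse in a particular epoch, but on average over $J$ epochs its error bound is better by a factor of $\sqrt J$. It therefore makes a longer-lasting anchor. The test detects the exceptional epochs.

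The first theorem gives the guarantee of the algorithm. Throughout, we write
$$\Lambda=\ln\big(C\sqrt{\ln T}\big),$$
and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $C\ge1000$ and $\theta=C/1000$. LazyMixedGrad is $C$-accurate up to every $T$. On every instance and for every $T\ge3$, it satisfies $N(T)\le2+2\log_2T$ surely, and*
$$\mathbb E\,N(T)\le 3+\Big(1+O\Big(\frac{\ln\Lambda}{\Lambda}\Big)\Big)\frac{\ln T}{\Lambda}.$$

The next two theorems hold even if the algorithm knows $T$ and may call $\mathcal O_f$ outside $\mathcal W$. The hard instances depend on $T$, and their number of losses is very large.

**Theorem 2.** *Let $C\ge1000$ and $T\ge3$, and let $b\ge6$ be an integer. Let $\mathcal W$ be a ball of diameter $D$ in dimension $d\ge100\ln T$. For every algorithm that is $C$-accurate up to $T$, there is an instance on which*
$$\mathbb E\,N(T)\ge\Big(1-\frac5b\Big)\Big(\frac{\ln T}{\ln\big(4\cdot10^9\,b^3\,C\sqrt{\ln T}\big)}-2\Big).$$

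**Theorem 3.** *Let $C,T,b$ be as in Theorem 2, and let $\mathcal W$ be a ball of diameter $D$ in dimension $d\ge\ln^2T$. Every oblivious algorithm that is $C$-accurate up to $T$ satisfies*
$$\mathbb E\,N(T)\ge\Big(1-\frac5b\Big)\Big(\frac{\ln T}{\ln(2\cdot10^{10}\,b^3\,C)}-2\Big).$$
*Conversely, on every domain, an algorithm with a fixed geometric schedule is $C$-accurate up to every $T$ and has $N(T)\le3+\ln T/\ln(C/50)$.*

Taking $b=\lceil\Lambda\rceil$ in Theorem 2 matches Theorem 1. Uniformly over $C\ge1000$ and $T\ge3$, the optimal worst-case expected number of calls is thus
$$\Big(1+O\Big(\frac{\ln\Lambda}{\Lambda}\Big)\Big)\frac{\ln T}{\Lambda}+O(1).$$
For fixed $C$, this is $(2+o(1))\ln T/\ln\ln T$. It remains so for $C$ of order $\ln\ln T$, the accuracy that VRADA reaches at a single time with $O(\ln\ln T)$ calls.

## 5 Convergence Analysis

The analysis rests on the following properties of the test. In effect, one full gradient at $z$ and $m$ samples suffice to decide whether $\varepsilon(z)$ is much smaller or much larger than $\theta^2/m$.

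**Theorem 4.** *Fix $z\in\mathcal W$, $m\ge1$ and $\theta\ge1$. Let $\mu=m\,\varepsilon(z)$, and let $y$ be the average computed by $\mathrm{Test}(z,m)$. Then*

1. $m\,\mathbb E\,\varepsilon(y)\le12.5\,\theta+\mu/(4\theta)$;
2. $\Pr(z\text{ is rejected})\le1.2\,\mu/\theta^2$;
3. $\mu\Pr(z\text{ is accepted})\le22\,\theta^2$.

We also use the following bound for one step of Pass, proved in the Appendix.

**Lemma 1.** *Let $\eta\le1/2$ and $\xi_i=\nabla f_i(w_i)-\nabla\mathcal G(w_i)$. Let $\mathbb E_i$ denote expectation given everything before step $i$. For every $u\in\mathcal W$,*
$$h_i(w_{i+1})\le f_i(u)+\frac{\|w_i-u\|^2-\|w_{i+1}-u\|^2}{2\eta}. \tag{3}$$
*Moreover,*
$$\mathbb E_i\,h_i(w_{i+1})\ge\mathbb E_i\,\mathcal G(w_{i+1})-\eta\,\mathbb E_i\|\xi_i\|^2,\qquad \mathbb E_i\|\xi_i\|^2\le4\varepsilon(w_i)+4\varepsilon(z). \tag{4}$$

We first derive the upper bounds from these statements, and prove Theorem 4 in Section 5.1. Each test uses fresh samples, so Theorem 4 applies conditionally on the past.

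**Proof of Theorem 1.** *Accuracy.* The initial gradient step gives $\varepsilon(z_1)\le\frac12\|z_0-w_*\|^2\le\frac12$. Put $\mu_j=m_j\mathbb E\,\varepsilon(z_j)$, so that $\mu_1\le1$. By construction,
$$\varepsilon(z_{j+1})\le\varepsilon(z_j)\mathbf 1\{z_j\text{ accepted}\}+\varepsilon(x_j)\mathbf 1\{x_j\text{ tested and accepted}\}+\varepsilon(y_j).$$
Parts 1 and 3 of Theorem 4 yield
$$\mu_{j+1}\le2\Big(44\theta^2+12.5\theta+\frac{\mu_j}{4\theta}\Big)\le113\theta^2+\frac{\mu_j}2 .$$
Hence, for all $j$,
$$\mu_j\le226\theta^2,\qquad m_j\mathbb E\,\varepsilon(y_j)\le69\theta. \tag{5}$$
Epoch $j$ ends at time $6(2^j-1)$, so $y_j$ is reported only at times $t<12m_j$. Its expected error is therefore at most $828\theta/t\le C/t$. For $t<6$, the error is at most $1/2$.

*Quality of the points $x_j$.* The passes in step 1 join into a single sequence that starts at $z_1$. For a step $w\to w^+$ of this sequence in epoch $j$, Lemma 1 with $u=w_*$ gives
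$$\mathbb E\,\varepsilon(w^+)\le\frac{\mathbb E\|w-w_*\|^2-\mathbb E\|w^+-w_*\|^2}{2\eta_j}+4\eta_j\big(\mathbb E\,\varepsilon(w)+\mathbb E\,\varepsilon(z_j)\big).$$
Let $S$ be the sum of the left-hand sides over epochs $1,\dots,J$. The step sizes do not increase and the diameter is at most $1$, so the distance terms sum to at most $1/(2\eta_J)$, as in [18]. Using $4\eta_j\le1/5$ and (5), we obtain
$$S\le10\theta\sqrt J+\frac15\Big(S+\frac12\Big)+\sum_{j=1}^J\frac{226\theta}{5\sqrt j}.$$
It follows that $S\le126\theta\sqrt J$. By convexity, the numbers $a_j=m_j\mathbb E\,\varepsilon(x_j)/\theta^2$ satisfy
$$\sum_{j=1}^Ja_j\le\frac{126\sqrt J}{\theta}. \tag{6}$$

*Number of calls.* The calls of epoch $j$ occur after time $2^j$. Only the first $J=\lfloor\log_2T\rfloor$ epochs therefore contribute to $N(T)$, and each contributes at most two calls. This proves the sure bound.

Let $A$ count the epochs $j\le J$ in which $z_j$ is rejected, and let $A'$ count those in which $x_j$ is also rejected. Then $N(T)\le2+A+A'$, and $\mathbb EA'\le1.2\sum_{j\le J}a_j$ by part 2 of Theorem 4.

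Fix an integer $H\ge1$. Call a rejection of $z_j$ *short* if the anchor is rejected again in one of the epochs $j+1,\dots,j+H-1$. The rejections that are not short are at least $H$ epochs apart, so there are at most $1+J/H$ of them.

If the rejection in epoch $j$ is short, there are two possibilities. Either $x_j$ is rejected in epoch $j$, or $x_j$ becomes the anchor and is rejected in some epoch $j+i$ with $1\le i<H$. By part 2 of Theorem 4, the second event has probability at most
$$\sum_{i=1}^{H-1}1.2\cdot2^ia_j=1.2\,(2^H-2)\,a_j .$$
Adding these bounds and using (6),
$$\mathbb E\,N(T)\le3+\frac JH+1.2\cdot2^H\sum_{j\le J}a_j\le3+\frac{\log_2T}{H}+\frac{152\cdot2^H\sqrt{\log_2T}}{\theta}.$$
Take $H=\lfloor\log_2(e^\Lambda/\Lambda^2)\rfloor$, which is positive because $\Lambda\ge\ln1000$. The second term is at most $\ln T/(\Lambda-2\ln\Lambda-\ln2)$. Since $e^\Lambda=1000\,\theta\sqrt{\ln T}$, the third term is $O(\ln T/\Lambda^2)$. ∎

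**Proof of the upper bound in Theorem 3.** Let $\theta=\lfloor C/75\rfloor$ and $m_j=(2\theta)^{j-1}$, and obtain $z_1$ as before. In epoch $j$, call $\mathcal O_f$ at $z_j$, run $\mathrm{Test}(z_j,m_j)$, ignore its verdict, and let $z_{j+1}$ be its average.

By part 1 of Theorem 4, the numbers $\mu_j=m_j\mathbb E\,\varepsilon(z_j)$ satisfy $\mu_{j+1}\le25\theta^2+\mu_j/2$. Hence $\mu_j\le50\theta^2$. By the same part, the running average after $m\le m_j$ steps of epoch $j$ has expected error at most $25\theta/m$.

Report this running average if $m\ge m_{j-1}$, and report $z_j$ otherwise, where $m_0=0$. The current time satisfies $t\le3\max(m,m_{j-1})$, so the expected error is at most $75\theta/t\le C/t$. Finally, $N(T)\le3+\ln T/\ln(2\theta)$ and $2\theta\ge C/50$. ∎

### 5.1 Proof of Theorem 4

Here $\eta=1/(20\theta)$ and $w_1=z$, so $\xi_1=0$. Let $S=\sum_{i=1}^m\mathbb E\,\varepsilon(w_{i+1})$. Summing (4) gives
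$$\sum_{i=1}^m\big(\mathbb E\,h_i(w_{i+1})-\mathcal G(w_*)\big)\ge(1-4\eta)S-4\eta\mu. \tag{7}$$
By (3) with $u=w_*$, the left-hand side is at most $1/(2\eta)=10\theta$. Therefore $S\le\frac54\big(10\theta+\mu/(5\theta)\big)$, and part 1 follows by convexity.

Summing (3) with $u=z$ shows that $\Gamma\ge0$ surely. By (7), $\mathbb E\,\Gamma\le(1+4\eta)\mu\le1.2\mu$. Markov's inequality gives part 2.

Summing (3) with $u=w_*$ shows that $\Gamma\ge Y-10\theta$, where
$$Y=\sum_{i=1}^m\big(f_i(z)-f_i(w_*)\big).$$
The summands are independent, and $\mathbb EY=\mu$. Each summand is a constant minus the quantity $g^i(w_*)-g^i(z)-\langle\nabla g^i(z),w_*-z\rangle$. By convexity and the diameter bound, this quantity lies between $0$ and $\|\nabla g^i(w_*)-\nabla g^i(z)\|$. Thus (2) gives $\operatorname{Var}Y\le2\mu$.

Acceptance implies $Y\le11\theta^2$. If $\mu>22\theta^2$, Chebyshev's inequality bounds the probability of this event by $8/\mu$, which proves part 3. If $\mu\le22\theta^2$, part 3 is immediate. ∎

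## 6 Lower Bounds

The hard instances hide a chain of directions $v_0,v_1,\dots,v_{K-1}$. The objective is flat along each of them, but a slight tilt along $v_k$ would move the optimum by a constant distance. The algorithm must rule out this tilt before a deadline, and it can do so only by calling $\mathcal O_f$ at a point correlated with $v_k$. Before that deadline the samples say little about $v_{k+1}$, so the same call is unlikely to serve the next direction.

We take $\mathcal W$ to be the ball of radius $1/2$ about the origin.

### 6.1 The instances

**Parameters.** Fix integers $b\ge6$, $K\ge1$, $Q\ge1$ and $r\ge48\ln(bK)$, and put
$$\gamma=\frac1{bQ},\qquad\delta=\frac\gamma4,\qquad M=(bQ)^2,\qquad\rho=\frac{100}\delta=400bQ.$$
Choose positive scales $\ell_0,\dots,\ell_{K-1}$ with
$$\ell_{k+1}/\ell_k\in\{1,2\},\qquad\sum_k\ell_k^2\le\frac1{64},$$
and put $\lambda_k=\ell_k/500$. Choose a rational $p_0\in(0,1/2]$, and define $p_k$ and $q_k$ by
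$$q_k=p_k\lambda_k=\rho^{-k}p_0\lambda_0.$$
Then $\sum_{j\ge k}p_j\le2p_k\le1$.

A point $w$ consists of blocks $w^0,\dots,w^K\in\mathbb R^r$. Any further coordinates are unused.

Let $\mathcal V$ be a maximal subset of $\{\pm1/\sqrt r\}^r$ whose pairwise inner products are at most $1/2$. By Hoeffding's inequality, a given element has inner product above $1/2$ with at most an $e^{-r/8}$ fraction of this cube. Maximality then gives $|\mathcal V|\ge e^{r/8}$.

We say that $w$ *hits* $u\in\mathcal V$ *at level $k$* if $\langle u,w^k\rangle>\frac78\|w^k\|$. Distinct elements satisfy $\|u+u'\|\le\sqrt3<7/4$, so a point hits at most one element at each level.

**Losses.** A loss of level $k\in\{0,\dots,K-1\}$ is specified by a label $(s_u,c_u)\in\{\pm1\}\times\{\pm1/\sqrt r\}^r$ for every $u\in\mathcal V$. Define
$$
\begin{aligned}
A_u(w)&=\Big(1+\frac{s_u}{100}\Big)\langle u,w^k\rangle-\frac{\langle c_u,w^{k+1}\rangle}{100},\\
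\Phi(w)&=0.9\,\|w^k\|+\frac{\|w^{k+1}\|}{100}+\frac{\ell_k}{50},\\
\phi(w)&=\min_{w'}\Big\{\lambda_k\max\big(\Phi(w'),\max_{u\in\mathcal V}A_u(w')\big)+\frac12\|w'-w\|^2\Big\}.
\end{aligned}
$$
The function $\phi$ is a Moreau envelope, so it is convex with a $1$-Lipschitz gradient [9].

**Lemma 2.** *For a loss of level $k$:*

1. *$\nabla\phi(w)$ depends only on the label of the element that $w$ hits at level $k$. It depends on no label if there is no such element.*
2. *If $w^k=\alpha u$ with $u\in\mathcal V$ and $\alpha\ge\ell_k$, and $\|w^{k+1}\|\le2\alpha$, then $\nabla\phi(w)=\lambda_k\nabla A_u$.*

**Distributions.** Fix $v_0\in\mathcal V$ and maps $\sigma_0,\dots,\sigma_{K-2}:\mathcal V\to\mathcal V$. Put $v_{k+1}=\sigma_k(v_k)$. In the *base instance* $P_\sigma$, a random loss has the form
$$g(w)=\phi(w)-q_0\langle v_0,w^0\rangle.$$
With probability $p_k$, the function $\phi$ has level $k$. With the remaining probability, $\phi=0$. Given the level, all signs $s_u$ and all coordinates of the vectors $c_u$ are independent, with
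$$\mathbb Es_u=0,\qquad\mathbb Ec_u=\begin{cases}\delta\,\sigma_k(u),&k\le K-2,\\0,&k=K-1.\end{cases}$$
The *tilted instances* $P_{\sigma,k}^{\pm}$ differ from $P_\sigma$ in one respect: at level $k$, the sign $s_{v_k}$ has mean $\pm\gamma$. All these distributions have finite support and rational probabilities. Listing losses with repetitions therefore puts them in the form (1).

Let $\tau_k$ be the index of the first call to $\mathcal O_f$ whose point hits $v_k$ at level $k$, with $\tau_k=\infty$ if there is none. For $k\le K-2$, we say that the algorithm *skips level $k$* if both of the following hold:

- $\tau_{k+1}\le\min(\tau_k,K)$;
- call number $\tau_{k+1}$ is made when at most $M$ losses of level $k$ have been drawn.

The next two lemmas, proved in the Appendix, show that an accurate algorithm must hit each direction on time and is unlikely to skip any level.

**Lemma 3.** *Suppose that $t=Q^2/p_k$ is an integer with $t\le T$, and that $Q\ge8\cdot10^5\,Cb^2/\ell_k$. If the algorithm is $C$-accurate up to $T$, then on every base instance*
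$$\Pr\big(\tau_k>N(t)\big)\le3/b.$$

**Lemma 4.** *Draw all the values $\sigma_k(u)$ independently and uniformly from $\mathcal V$, and run any algorithm on $P_\sigma$. The probability that it skips some level is at most $1/b$.*

In the next two subsections, $\sigma$ is drawn as in Lemma 4.

### 6.2 Proof of Theorem 2

Put $\bar\rho=4\cdot10^9b^3C\sqrt{\ln T}$ and $K=\lfloor\ln T/\ln\bar\rho\rfloor-1$. If $K<1$, there is nothing to prove. Otherwise, take
$$\ell_k=\frac1{8\sqrt K},\qquad p_0=\frac12,\qquad Q=\big\lceil8\cdot10^5\,Cb^2/\ell_0\big\rceil,\qquad r=\lceil48\ln(bK)\rceil.$$
Since $K\le\ln T$, we have $\rho\le\bar\rho$ and $r\le97\ln\bar\rho$. The construction therefore uses $(K+1)r\le100\ln T$ coordinates. The deadlines $t_k=Q^2/p_k=2Q^2\rho^k$ are integers, and $t_{K-1}\le\rho^{K+1}\le T$.

Call level $k$ *on time* if $\tau_k\le N(t_k)$ and at most $M$ losses of levels $k$ and above are drawn by time $t_k$. The expected number of these losses is at most $2p_kt_k=2Q^2$. By Lemma 3 and Markov's inequality, each level is on time with probability at least
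$$1-\frac3b-\frac2{b^2}\ge1-\frac4b.$$

We claim that, if no level is skipped, $N(T)$ is at least the number of levels that are on time. This is clear if $N(T)>K$, so assume that $N(T)\le K$.

Let level $k$ be on time, and suppose that $\tau_{k'}\le\tau_k$ for some $k'>k$. Every call with index at most $\tau_k$ is among the first $K$ calls. It is also made when no level $j\ge k$ has been drawn more than $M$ times. Since level $k'-1$ is not skipped, we must have $\tau_{k'-1}<\tau_{k'}$. Repeating this argument down to level $k$ gives $\tau_k<\tau_{k'}$, a contradiction. The levels that are on time therefore have distinct indices $\tau_k\le N(T)$, which proves the claim.

By Lemma 4, $\mathbb E\,N(T)\ge K(1-4/b)-K/b$ on average over $\sigma$. Some $\sigma$ attains this bound, and $K\ge\ln T/\ln\bar\rho-2$. ∎

### 6.3 Proof of the lower bound in Theorem 3

The proof above has to divide the squared radius equally among all $K$ levels. This is the source of the factor $\sqrt{\ln T}$. Against an oblivious algorithm, we can instead concentrate the radius near a level at which the schedule is sparse.

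Put $\bar\rho=2\cdot10^{10}b^3C$ and $K=\lfloor\ln T/\ln\bar\rho\rfloor-1$, and again assume that $K\ge1$. Take $Q=\lceil8\cdot10^6Cb^2\rceil$ and $r=\lceil48\ln(bK)\rceil$. Then $4\rho\le\bar\rho$. Since $\ln\bar\rho\ge30+3\ln b$ and $\ln T\ge60$, we also have
$$(K+1)r\le(17+2\ln\ln T)\ln T\le\ln^2T.$$
The times $t_k=2Q^2(4\rho)^k$, for $0\le k<K$, are all at most $T$.

Define $X_{-1}=0$ and $X_k=N(t_k)-k-1$. Call $\kappa\ge0$ a *record* if $X_\kappa<X_k$ for all $-1\le k<\kappa$. The sequence $X_k$ decreases by at most one at each step, so there are at least $K-N(T)$ records. It suffices to show that each $\kappa$ is a record with probability at most $5/b$.

Because the algorithm is oblivious, we may bound this probability on instances chosen for $\kappa$. Use the construction with $\kappa+1$ levels and
$$\ell_k=\frac{2^{k-\kappa}}{10},\qquad p_k=\frac{2^{k-\kappa}Q^2}{t_k}\qquad(0\le k\le\kappa).$$
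These choices satisfy the requirements of Section 6.1. In particular, $p_0=2^{-\kappa-1}$ and $q_{k+1}=q_k/\rho$. By Lemma 3, Lemma 4 and Markov's inequality, the following three statements hold together, except with probability $3/b+1/b+2/b^2\le5/b$:

- $\tau_\kappa\le N(t_\kappa)$;
- no level is skipped;
- for every $k\le\kappa$, at most $M$ losses of level $k$ are drawn by time $t_k$.

Suppose that these statements hold and that $\kappa$ is a record. The record condition says that
$$N(t_\kappa)\le\kappa,\qquad N(t_\kappa)-(\kappa-k-1)\le N(t_k)\quad\text{for }0\le k<\kappa.$$
We show by downward induction that $\tau_k\le N(t_\kappa)-(\kappa-k)$. The case $k=\kappa$ is the first statement above. If the inequality holds for $k+1$, then $\tau_{k+1}\le\min(N(t_k),\kappa)$. Call number $\tau_{k+1}$ is thus made by time $t_k$. Since level $k$ is not skipped, $\tau_k<\tau_{k+1}$, which completes the induction.

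At $k=0$ we obtain $\tau_0\le0$, which is impossible. Hence $\kappa$ is a record with probability at most $5/b$, and $\mathbb E\,N(T)\ge K(1-5/b)$. ∎

## 7 Conclusions and Open Questions

We determined how many full gradients are needed to maintain an expected $O(1/t)$ error in smooth convex mixed optimization. In the worst case, the answer is $\Theta(\ln T)$ for oblivious timing and $(2+o(1))\ln T/\ln\ln T$ in general. The optimal algorithm tests its anchor with the samples and replaces it only when the test fails. We have not optimized the absolute constants, and we make no claim about practical speedups.

Three questions remain. Our lower bounds use a dimension that grows with $T$, and fewer calls may suffice in a fixed dimension. Our accuracy guarantee holds in expectation at each time, and we do not know the cost of a guarantee that holds at all times simultaneously with high probability. Finally, the test uses $\beta$ and $D$, and it would be useful to remove the need to know them.

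## Appendix

### A Proof of Lemma 1

The function $h_i$ is $1/\eta$-strongly convex and is minimized over $\mathcal W$ at $w_{i+1}$. Hence
$$h_i(w_{i+1})\le h_i(u)-\frac{\|w_{i+1}-u\|^2}{2\eta}.$$
Convexity of $f_i$ gives $h_i(u)\le f_i(u)+\|w_i-u\|^2/(2\eta)$, and (3) follows.

Let $e=w_{i+1}-w_i$. Since $\frac1{2\eta}\ge\frac12+\frac1{4\eta}$, smoothness of $\mathcal G$ gives
$$
\begin{aligned}
h_i(w_{i+1})&\ge f_i(w_i)+\langle\nabla\mathcal G(w_i),e\rangle+\frac{\|e\|^2}2+\langle\xi_i,e\rangle+\frac{\|e\|^2}{4\eta}\\
&\ge f_i(w_i)-\mathcal G(w_i)+\mathcal G(w_{i+1})-\eta\|\xi_i\|^2.
\end{aligned}
$$
Since $\mathbb E_if_i(w_i)=\mathcal G(w_i)$, this proves the first inequality in (4).

Finally, $\xi_i$ is the centered version of $\nabla g^i(w_i)-\nabla g^i(z)$. By (2),
$$\mathbb E_i\|\xi_i\|^2\le2\,\mathbb E_i\|\nabla g^i(w_i)-\nabla g^i(w_*)\|^2+2\,\mathbb E_i\|\nabla g^i(z)-\nabla g^i(w_*)\|^2\le4\varepsilon(w_i)+4\varepsilon(z).\qquad∎$$

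### B Proof of Lemma 2

The gradient of the envelope is $\nabla\phi(w)=w-w'$, where $w'$ is the minimizer in its definition. The pieces $\Phi$ and $A_u$ are $2$-Lipschitz. Therefore $\|w-w'\|\le2\lambda_k$, and this remains true if we keep only some of the pieces. Between $w$ and such a minimizer, the difference of any two pieces changes by at most $8\lambda_k=0.016\,\ell_k$.

Consequently, we may delete any collection of pieces that lie at least $0.02\,\ell_k$ below a retained piece at $w$. Indeed, the deleted pieces are inactive at the minimizer of the reduced problem. Restoring them leaves the objective unchanged at that point and does not decrease it elsewhere, so the minimizer is the same.

If $w$ does not hit $u$ at level $k$, then
$$A_u(w)\le1.01\cdot\tfrac78\|w^k\|+0.01\|w^{k+1}\|\le\Phi(w)-0.02\,\ell_k.$$
All such pieces can be deleted, which proves part 1.

Under the assumptions of part 2, $w$ hits $u$. Moreover, $A_u(w)\ge0.97\alpha$ and $\Phi(w)\le0.94\alpha$. We can therefore delete $\Phi$ as well. Only the linear piece $A_u$ remains, and its minimizer is $w'=w-\lambda_k\nabla A_u$. ∎

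### C Proof of Lemma 3

Call a point *aligned* if its blocks are $(\alpha_0v_0,\dots,\alpha_{K-1}v_{K-1},0)$, where $\alpha_j\ge\ell_j$ and $\alpha_{j+1}\le2\alpha_j$. At an aligned point, part 2 of Lemma 2 gives the blocks of the full gradient of the base instance:

- block $0$ is $q_0v_0-q_0v_0=0$;
- block $j$, for $1\le j<K$, is $(q_j-\delta q_{j-1}/100)\,v_j=0$;
- block $K$ is $0$, because the last level has $\mathbb Ec_u=0$.

For the tilted instance $P^\pm_{\sigma,k}$, the full gradient at an aligned point is therefore $\pm\gamma q_kv_k/100$ in block $k$, and zero elsewhere.

We use two aligned points. The first has $\alpha_j=\ell_j$ for all $j$. The second has $\alpha_j=\max(\ell_j,\frac38 2^{j-k})$ for $j\le k$, and $\alpha_j=\ell_j$ for $j>k$. Both have squared norm at most $\frac1{64}+\frac43\cdot\frac9{64}<\frac14$, so both lie in $\mathcal W$.

Let $\varepsilon_\pm$ denote the optimization error on $P^\pm_{\sigma,k}$. Convexity, applied at the first point for $\varepsilon_+$ and at the second point for $\varepsilon_-$, gives
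$$\varepsilon_+(w)\ge\frac{\gamma q_k}{100}\big(\langle v_k,w^k\rangle-\ell_k\big),\qquad\varepsilon_-(w)\ge\frac{\gamma q_k}{100}\Big(\frac38-\langle v_k,w^k\rangle\Big).$$
Since $\ell_k\le1/8$, every $w\in\mathcal W$ satisfies
$$\max\big(\varepsilon_+(w),\varepsilon_-(w)\big)\ge\Delta:=\frac{\gamma q_k}{800}.$$

Consider the run on the base instance, and let $E_\pm$ be the event that $\tau_k>N(t)$ and $\varepsilon_\pm(\widehat w_t)\ge\Delta$. The two events together cover $\{\tau_k>N(t)\}$. Each is determined by the algorithm's random seed and the first $t$ samples, including their levels and labels.

By part 1 of Lemma 2, the three instances have the same full gradient at every point that does not hit $v_k$ at level $k$. On $E_\pm$, the algorithm would thus report the same $\widehat w_t$ with the full gradient oracle of $P^\pm_{\sigma,k}$. When the samples are drawn from $P^\pm_{\sigma,k}$, accuracy and Markov's inequality therefore bound the probability of $E_\pm$ by
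$$\frac C{t\Delta}=\frac{4\cdot10^5\,Cb}{Q\ell_k}\le\frac1{2b}.$$

The Kullback–Leibler divergence of $t$ samples from $P^\pm_{\sigma,k}$ relative to $t$ samples from $P_\sigma$ is at most $tp_k\gamma^2=1/b^2$. By Pinsker's inequality, their total variation distance is at most $1/b$. Each of $E_+$ and $E_-$ thus has probability at most $3/(2b)$ on the base instance. ∎

### D Proof of Lemma 4

Fix $k\le K-2$. Generate in advance the levels of all samples, and an infinite sequence of label collections for each level. Condition on the following:

- the algorithm's random seed and the levels of all samples;
- all values of the maps $\sigma_j$, except $\sigma_k(v_k)$;
- all labels, except the vectors $c_{v_k}$ at level $k$.

The element $v_k$ is determined by $\sigma_0,\dots,\sigma_{k-1}$, so this conditioning is well defined. Under it, $v_{k+1}$ is uniform on $\mathcal V$. Given $v_{k+1}$, the remaining vectors have independent coordinates and mean $\delta v_{k+1}$. Let $Z$ consist of the first $M$ of these vectors.

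Stop the run when the algorithm has chosen the point of call number $\min(\tau_k,K)$, or just before it receives its $(M+1)$st loss of level $k$, whichever comes first. By part 1 of Lemma 2, no answer from $\mathcal O_f$ before the stop depends on $\sigma_k(v_k)$. The points chosen up to the stop are therefore functions of $Z$.

Let $\mathcal L(Z)$ be the set of elements that these points hit at level $k+1$. Then $|\mathcal L(Z)|\le K$, and skipping level $k$ implies that $v_{k+1}\in\mathcal L(Z)$.

Let $\mathbb E_0$ denote expectation when the $rM$ coordinates of $Z$ are independent uniform signs. Let $R_v(Z)$ be the likelihood ratio of the law with mean $\delta v$ to this uniform law. Then
$$\mathbb E_0R_v^2=(1+\delta^2)^{rM}\le e^{r/16}.$$
By the Cauchy–Schwarz inequality,
$$\Pr\big(v_{k+1}\in\mathcal L(Z)\big)=\mathbb E_0\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathbf 1\{v\in\mathcal L(Z)\}R_v(Z)\le\sqrt{\frac{K}{|\mathcal V|}}\;e^{r/32}\le\sqrt K\,e^{-r/32}.$$
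Since $r\ge48\ln(bK)$, a union bound over the levels gives a probability of at most $K^{3/2}(bK)^{-3/2}\le1/b$. ∎
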